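\documentclass[11pt]{article}
\usepackage{mathrsfs,palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\Lop}{\mathscr{L}}
\newcommand{\Aop}{\mathscr{A}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}

\title{A Short Duality Proof for Convergent Approximation\\ of Distributional HJB Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional reinforcement learning (RL) evaluates a policy through the law of its return. In continuous time, the CDF of this law solves a linear equation, the distributional Hamilton--Jacobi--Bellman (DHJB) equation, and a finite representation is scored by its squared residual, the statistical HJB (SHJB) loss. Alhosh, Wiltzer and Meger state that this loss vanishes ``in the distributional sense'' whenever the represented CDFs converge as tempered distributions. This statement needs an interpretation: we show that it is false if the residual is squared before it is paired with a test function. With the residual tested first, we prove it by one application of dominated convergence. The proof uses no smoothness of the representation, and the regularity it requires of the dynamics is shown to be necessary. For the quantile representation, a rounding identity gives the rate $O(N^{-2})$ in the number $N$ of quantiles.
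\end{abstract}

\section{Introduction}\label{sec:intro}
Distributional RL \citep{bdm,bdr} estimates the whole law of the return of a policy. Since a computer can store only finitely many numbers per state, its algorithms keep a list of statistics, such as quantiles \citep{dabney}, and rebuild a law from them by an \emph{imputation strategy}.

For diffusions, Wiltzer et al.\ \citep{wmb} derived the DHJB equation for the return CDF and proposed its squared residual, the SHJB loss, as an objective. A related equation had appeared in the study of perpetuities \citep{kr}. The main theorem of Alhosh et al.\ \citep[Theorem 3.1]{awm} states that the loss tends to zero in the distributional sense if, at every state, the imputed CDFs converge to the true one as tempered distributions. This result has since been cited in support of quantile methods \citep{bv}, and we know of no other proof of it.

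The argument in \citep{awm} expands the residual by the chain rule, treats each term as continuous, composes with the square, and applies a theorem on exact representations to the limit. Two of these steps fail. Convergence in the return variable at each state does not control state derivatives at that state, and squaring is not a continuous operation on distributions. In fact the theorem is false for the pointwise square, so we do not prove it in that literal form. We prove the form in which the residual tends to zero as a distribution in state and return, so that the square of every tested residual vanishes. Our contributions are as follows:
\begin{enumerate}
\item We give a three-sentence proof of this form (Theorem~\ref{thm:main}). It needs no chain-rule expansion, no theorem on exact representations, and no differentiability of the statistics or of the imputation strategy.
\item We obtain both quantile theorems of \citep{awm}, in the same sense and with a rate, from one identity (Theorem~\ref{thm:quantile}).
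\item We show that our changes to the statement are forced. It fails if one squares before testing, if one tests only in the return variable, or if the dynamics are less regular than we assume (Theorems~\ref{thm:square} and~\ref{thm:necessary}).
\end{enumerate}
The idea of passing to the limit through distributional derivatives is that of \citep{awm}. We carry it out by the classical device of moving derivatives onto the test function \citep{schwartz}. Squares of tested residuals are also familiar as losses in numerical PDE \citep{vpinn}. The convergence proofs do not depend on Section~\ref{sec:limits}.

\section{Background}\label{sec:background}
We use the setting of \citep{awm}. The state space $\X\subset\R^d$ is bounded, with interior $\Oo$, the reward $r$ is bounded, and $\gamma\in(0,1)$. The policy is fixed and omitted from the notation. The state remains in $\X$, and the return is
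\begin{equation}
G(x)=\int_0^\infty\gamma^t r(X_t)\dd t,\qquad \mathrm{d}X_t=\mu(X_t)\dd t+\sigma(X_t)\dd B_t,\qquad X_0=x.
\end{equation}
It lies in an interval $\Ret=[V_{\min},V_{\max}]$ with $V_{\min}<V_{\max}$. We write $F(x,z)=\Prob(G(x)\le z)$ for $z\in\R$. All maps are Borel, and $\mu,\sigma$ are locally bounded.

\begin{definition}[Imputed CDF, after \citep{wmb}]
An \emph{imputation strategy} $\Phi_N$ maps a subset of $\R^N$ to probability measures on $\Ret$. A \emph{statistics function} $\vec s_N$ maps $\X$ into that subset. The \emph{imputed CDF} is
\[
F_N(x,z)=[\Phi_N(\vec s_N(x))]\big((-\infty,z]\big).
\]
We say that $F_N(x,\cdot)\to F(x,\cdot)$ \emph{as tempered distributions} if $\int(F_N-F)(x,z)\psi(z)\dd z\to0$ for every Schwartz function $\psi$.
\end{definition}

With $a=\sigma\sigma^\top$, the generator of the state process and the DHJB operator are
\begin{equation}
\Aop f=\langle\mu,\nabla_xf\rangle+\tfrac12\Tr(a\nabla_x^2f),\qquad
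\Lop f=\Aop f-(r+z\log\gamma)\,\partial_zf.
\end{equation}
The expression squared in the SHJB loss of \citep{wmb,awm} is $\Lop F_N$, written out by the chain rule. As $F_N$ may have jumps, this \emph{residual} is understood through test functions $\phi\in C_c^\infty(\Oo\times\R)$. Allowing Schwartz decay in $z$ would change nothing, since all our CDFs are constant on either side of $\Ret$. The formal adjoint of $\Lop$ is
\begin{equation}\label{eq:adjoint}
\Lop^*\phi=\tfrac12\Tr(a\nabla_x^2\phi)+\langle b,\nabla_x\phi\rangle+c\,\phi+\partial_z\big((r+z\log\gamma)\phi\big),
\end{equation}
where $b_i=\sum_j\partial_ja_{ij}-\mu_i$ and $c=\frac12\sum_{i,j}\partial_i\partial_ja_{ij}-\sum_i\partial_i\mu_i$. To integrate \eqref{eq:adjoint} against an arbitrary imputed CDF, we need the following condition.

\begin{assumption}\label{ass:adjoint}
The distributions $b_1,\dots,b_d,c$ are locally finite signed measures on $\Oo$.
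\end{assumption}

This holds, for example, if $\mu\in C^1$ and $a\in C^2$. It is not stated in \citep{awm}, but Theorem~\ref{thm:necessary} shows that the convergence theorem fails without it. Under this assumption,
\[
\Lop^*\phi=\phi^*(x,z)\,m(\mathrm{d}x)\dd z,
\]
where $m$ is a locally finite measure and \emph{$\phi^*$ is bounded, compactly supported, and smooth in $z$ for every $x$}. In the example just given, $m$ is Lebesgue measure and $\phi^*$ is the function \eqref{eq:adjoint}. In general, take $m=\mathrm{d}x+\sum_i|b_i|+|c|$, with respect to which $\mathrm{d}x$, $b_i$ and $c$ have densities bounded by $1$.

\begin{definition}[SHJB Loss in the Distributional Sense]\label{def:loss}
For a bounded function $f$ and a test function $\phi$, let
\begin{equation}\label{eq:pairing}
\langle\Lop f,\phi\rangle=\int_\Oo\int_\R f(x,z)\,\phi^*(x,z)\dd z\,m(\mathrm{d}x).
\end{equation}
The SHJB loss tested against $\phi$ is $\mathcal{L}_S(\vec s_N,\Phi_N)[\phi]=\langle\Lop F_N,\phi\rangle^2$.
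\end{definition}

For $f\in C^2$, integration by parts shows that \eqref{eq:pairing} equals $\iint\phi\,\Lop f\dd z\dd x$. Our last ingredient is the DHJB equation itself.

\begin{assumption}[DHJB Equation]\label{ass:dhjb}
$\langle\Lop F,\phi\rangle=0$ for every test function $\phi$.
\end{assumption}

The equation is due to \citep{wmb}, and \citep[Theorem 2.1]{awm} likewise takes it, in the distributional sense, as its starting point. For completeness, Appendix~\ref{app:dhjb} proves that it follows from Assumption~\ref{ass:adjoint} under the usual Lipschitz conditions on $\mu$ and $\sigma$.

\section{Convergence of the Tested Statistical HJB Loss}\label{sec:convergence}
We now prove the main theorem. Once the derivatives act on the test function, the hypothesis applies directly at each state.

\begin{theorem}[Convergence of the Tested SHJB Loss]\label{thm:main}
Let Assumptions~\ref{ass:adjoint} and~\ref{ass:dhjb} hold, and let $(\Phi_N,\vec s_N)$ be any sequence of imputation strategies and statistics functions. If $F_N(x,\cdot)\to F(x,\cdot)$ as tempered distributions for each $x\in\X$, then for every test function $\phi$,
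\begin{equation}
\lim_{N\to\infty}\mathcal{L}_S(\vec s_N,\Phi_N)[\phi]=0.
\end{equation}
\end{theorem}

\begin{proof}
Subtracting the DHJB equation gives
\begin{equation}\label{eq:key}
\langle\Lop F_N,\phi\rangle=\int_\Oo\left[\int_\R(F_N-F)(x,z)\,\phi^*(x,z)\dd z\right]m(\mathrm{d}x).
\end{equation}
For each $x$ the bracket tends to $0$, because $\phi^*(x,\cdot)$ is a Schwartz function. Since $|F_N-F|\le1$, the bracket is bounded by the $m$-integrable function $\int|\phi^*(x,z)|\dd z$, so \eqref{eq:key} and its square tend to $0$ by dominated convergence.
\end{proof}

\section{Quantile Approximation by Rounding}\label{sec:quantile}
The quantile representation \citep{dabney} takes $\Phi_N(s)=\frac1N\sum_{i=1}^N\delta_{s_i}$, with statistics
\[
s_{N,i}(x)=\inf\left\{z:F(x,z)\ge\tfrac{2i-1}{2N}\right\}.
\]
Its effect is to round $F$ to the nearest multiple of $1/N$. This elementary fact replaces the case analysis by which \citep[Theorem 4.1]{awm} obtains the error bound $1/(2N)$; see \citep[Section 5]{bx} for a general study of such uniform approximations. It also gives the tested form of \citep[Theorem 4.2]{awm}, without assuming a return density or differentiable quantiles.

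\begin{theorem}[Rate in the Quantile Case]\label{thm:quantile}
For the quantile representation, $|F_N-F|\le1/(2N)$ everywhere. In particular, $F_N(x,\cdot)\to F(x,\cdot)$ as tempered distributions for each $x$. Under Assumptions~\ref{ass:adjoint} and~\ref{ass:dhjb},
\begin{equation}
\mathcal{L}_S(\vec s_N,\Phi_N)[\phi]\le\frac{1}{4N^2}\left(\iint|\phi^*|\dd z\,m(\mathrm{d}x)\right)^2 .
\end{equation}
\end{theorem}

\begin{proof}
By right continuity, $s_{N,i}(x)\le z$ if and only if $F(x,z)\ge\frac{2i-1}{2N}$, that is, $i\le NF(x,z)+\frac12$. Counting these indices gives
\[
F_N=\tfrac1N\left\lfloor NF+\tfrac12\right\rfloor,
\]
so $|F_N-F|\le1/(2N)$. Integrating this bound against $|\psi|$ for a Schwartz function $\psi$ gives the second claim, and inserting it in \eqref{eq:key} gives the third.
\end{proof}

\section{Failure of Stronger Statements}\label{sec:limits}
In this section we justify Definition~\ref{def:loss} and Assumption~\ref{ass:adjoint}. Besides convergence of the CDFs, \citep[Theorem 3.1]{awm} assumes that the returns have densities, that $F$ has continuous second derivatives almost everywhere, that $\vec s_N\in C^2$, and that each imputed law is a tempered distribution. The last condition holds for every probability measure. None of these hypotheses rescues the stronger statements.\footnote{That theorem also refers to the assumptions of \citep[Theorem 2.2]{awm}. We do not read these as including the exact representation $F_N=F$. That reading would make every residual zero and would exclude the intended application to quantiles.}

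For quantiles, the residual consists of Dirac masses and their derivatives, so it has no pointwise square. For smooth representations the square exists, but it need not vanish in the limit.

\begin{theorem}[Squaring Before Testing]\label{thm:square}
There is a model with $\X=(-1,1)$ and $\Ret=[-1,1]$, and a sequence $(\Phi_N,\vec s_N)$, such that $\mu,\sigma,r,F,\vec s_N,F_N$ are smooth, $\Lop F=0$, and $F_N(x,\cdot)\to F(x,\cdot)$ uniformly for each $x$, but
\[
\liminf_{N\to\infty}\iint(\Lop F_N)^2\,\phi\dd z\dd x>0
\]
for every nonzero $\phi\ge0$ in $C_c^\infty((-1,1)^2)$.
\end{theorem}

\begin{proof}
We first construct a model with an explicit return CDF. Let $\gamma=e^{-1}$, $r(x)=x$ and $X_t=\tanh Y_t$, where
\[
\mathrm{d}Y_t=-\tanh Y_t\dd t+\sqrt{2/\cosh Y_t}\dd B_t .
\]
These coefficients are smooth, bounded and Lipschitz. Let $H$ be the CDF with density proportional to $e^{-\cosh\xi}$, so that $H''(\xi)=-H'(\xi)\sinh\xi$. In the coordinates $y=\artanh x$ and $\zeta=2\artanh z$ we have $\zeta'=1+\cosh\zeta$ and $z\zeta'=\sinh\zeta$, and hence
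\[
\Lop=-\tanh y\,(\partial_y+\partial_\zeta)+\frac{1}{\cosh y}\big(\partial_y^2+\sinh(\zeta-y)\,\partial_\zeta\big).
\]
Thus $U(x,z)=H(\zeta-y)$ solves $\Lop U=0$. Extend $U$ by $0$ for $z\le-1$ and by $1$ for $z\ge1$. The extension is smooth because $H'$ decays doubly exponentially.

To identify $U$, we use the process $Z_t=e^t\big(z-\int_0^te^{-s}X_s\dd s\big)$, as in \citep{kr,wmb}. The pair $(X_t,Z_t)$ has generator $\Lop$, so $U(X_t,Z_t)$ is a bounded martingale by It\^o's formula. It eventually equals $1$ on $\{G(x)<z\}$ and $0$ on $\{G(x)>z\}$. Therefore
\[
\Prob(G(x)<z)\le U(x,z)\le\Prob(G(x)\le z)\qquad\text{for all }z,
\]
and continuity of $U$ gives $F=U$.

We now approximate $F$ by smoothed histograms. Put $z_k=-1+2k/N$, and let $\nu_k$ be a law with a smooth density supported in the middle half of $[z_{k-1},z_k]$. For $p$ in the simplex, set
\[
\Phi_N(p)=\sum_{k=1}^Np_k\nu_k,\qquad s_{N,k}(x)=F(x,z_k)-F(x,z_{k-1}).
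\]
The statistics are the exact bin probabilities, and $|F_N-F|(x,z)\le\max_ks_{N,k}(x)\to0$. On the strip $|z-z_k|<1/(2N)$ we have $F_N(x,z)=F(x,z_k)$, so there
\[
\Lop F_N(x,z)=\Aop F(x,z_k)=(x-z_k)\,\partial_zF(x,z_k).
\]
The width of each strip is half the mesh. Keeping only the strips and passing to the limit in the resulting Riemann sums gives
\[
\liminf_{N\to\infty}\iint(\Lop F_N)^2\phi\dd z\dd x\ \ge\ \frac12\iint(x-z)^2(\partial_zF)^2\,\phi\dd z\dd x\ >\ 0 .\qedhere
\]
\end{proof}

The last estimate also holds at each fixed $x$. Moreover, the histogram construction defeats the pointwise square in every model with continuous $r$ in which $F$ is a $C^2$ solution of $\Lop F=0$, whether or not $\X$ is compact.

Next we consider testing only in $z$, and dropping Assumption~\ref{ass:adjoint}. Call a sequence $(\Phi_N,\vec s_N)$ \emph{regular} if $\vec s_N\in C^2$, if $F_N(x,\cdot)\to F(x,\cdot)$ as tempered distributions for each $x$, and if $x\mapsto\int F_N\psi\dd z$ is $C^2$ for each $\psi\in C_c^\infty(\R)$. For such a sequence, the residual tested in $z$,
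\[
R_N^\psi(x)=\Aop\Big(\int F_N\psi\dd z\Big)(x)+\int F_N(x,z)\,\partial_z\big((r(x)+z\log\gamma)\psi(z)\big)\dd z,
\]
is defined without Assumption~\ref{ass:adjoint}. When that assumption holds, $\int\chi R_N^\psi\dd x=\langle\Lop F_N,\chi\psi\rangle$ for $\chi\in C_c^\infty(\Oo)$.

\begin{theorem}[Necessity]\label{thm:necessary}
Suppose that the model admits a regular sequence.
\begin{enumerate}
\item[(i)] If $\int\chi R_N^\psi\dd x\to0$ for all regular sequences and all $\chi,\psi$, then Assumption~\ref{ass:adjoint} holds.
\item[(ii)] If $x_0\in\Oo$ and $R_N^\psi(x_0)\to0$ for all regular sequences and all $\psi$, then $\mu(x_0)=0$ and $\sigma(x_0)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a regular sequence, and fix $\psi$ supported in the interior of $\Ret$ with $\int\psi=1$. Given smooth functions $h_N:\R^d\to[0,1]$, append $h_N(x)$ as one more statistic and impute
\[
\big(1-\tfrac1N\big)\Phi_N(\vec s_N(x))+\tfrac1N\big(h_N(x)\,\delta_{V_{\min}}+(1-h_N(x))\,\delta_{V_{\max}}\big).
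\]
After reindexing, this is a regular sequence. Its CDF inside $\Ret$ is $(1-\frac1N)F_N+h_N/N$, so its tested residual exceeds that for the choice $h_N=0$ by $\Aop h_N/N$.

Let $\Lambda(h)=\int\chi\Aop h\dd x$ in case (i), and $\Lambda(h)=\Aop h(x_0)$ in case (ii). By hypothesis, $\Lambda(h_N)/N\to0$ for every choice of $(h_N)$. Hence $\Lambda$ is bounded on smooth $[0,1]$-valued functions, since otherwise we could arrange $|\Lambda(h_N)|\ge N$. By linearity, $|\Lambda(h)|\le C\|h\|_\infty$ for all bounded smooth $h$.

In case (i), the Riesz representation theorem shows that $\frac12\Tr(a\nabla^2\chi)+\langle b,\nabla\chi\rangle+c\chi$ is a finite measure for every $\chi$. Taking $\chi=1$ on a small ball shows that $c$ is a measure there, and then taking $\chi=x_i$ does the same for $b_i$.

In case (ii), the functions $\sin\langle k,x-x_0\rangle$ and $\cos\langle k,x-x_0\rangle$ show that $\langle k,\mu(x_0)\rangle$ and $|\sigma(x_0)^\top k|^2$ are bounded over $k\in\R^d$. Both therefore vanish.
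\end{proof}

Thus Theorem~\ref{thm:main} cannot be extended to pointwise squares, to individual states, or to rougher dynamics. Like the statement in \citep{awm}, it is a consistency result: accurate representations have small tested loss. Whether minimizers of a loss are accurate is a separate question, which neither statement addresses.

\appendix
\section{The DHJB Equation for Lipschitz Dynamics}\label{app:dhjb}
This appendix verifies the background equation of \citep{wmb} in the exact form used above, with no regularity assumed of $F$.

We use the classical backward Kolmogorov theorem \citep[Chapter 5]{friedman}. Suppose that the coefficients of an SDE are smooth and bounded, with bounded derivatives, and let $f\in C_c^\infty(\R^d)$. Then $w(t,x)=\E_xf(X_t)$ is $C^{1,2}$ and solves $\partial_tw=\Aop w$. Its first two spatial derivatives can be computed under the expectation, and the derivatives of $X_t$ in its starting point solve the formally differentiated SDEs.

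\begin{theorem}[DHJB Equation]
If $\mu$ and $\sigma$ are Lipschitz, then Assumption~\ref{ass:adjoint} implies Assumption~\ref{ass:dhjb}.
\end{theorem}

\begin{proof}
Extend $\mu,\sigma$ to bounded Lipschitz functions on $\R^d$, extend $r$ by zero, and let $P_t$ be the transition semigroup. Products span a dense subspace of the test functions, so we may take $\phi=\chi(x)\psi(z)$. Let $\lambda$ be the finite measure $\frac12\Tr(a\nabla^2\chi)+\langle b,\nabla\chi\rangle+c\chi$, so that $\int\chi\Aop w\dd x=\int w\dd\lambda$ for $w\in C^2$. We claim that every bounded Borel $f$ satisfies
\begin{equation}\label{eq:kolmogorov}
\int\chi\,(P_tf-f)\dd x=\int_0^t\!\!\int P_sf\dd\lambda\dd s .
\end{equation}

Both sides integrate $f$ against finite signed measures, so it suffices to treat $f\in C_c^\infty(\R^d)$. Mollify $\mu,\sigma$ with an even, compactly supported kernel of width $\varepsilon$, and let $\Aop_\varepsilon$ and $w_\varepsilon$ be the resulting generator and Kolmogorov solution. Then
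\[
\int\chi\,(w_\varepsilon(t,\cdot)-f)\dd x=\int_0^t\!\!\int w_\varepsilon\dd\lambda\dd s+\int_0^t\!\!\int\chi\,(\Aop_\varepsilon-\Aop)w_\varepsilon\dd x\dd s .
\]
The mollified coefficients have first derivatives $O(1)$ and second derivatives $O(1/\varepsilon)$. By Gronwall's inequality, the first derivative of the flow is $O(1)$ in $L^4$, the second is $O(1/\varepsilon)$ in $L^2$, and the flow is within $O(\varepsilon)$ of the original one in $L^2$. So, uniformly on $[0,t]\times\R^d$,
\[
\nabla w_\varepsilon=O(1),\qquad\nabla^2w_\varepsilon=O(1/\varepsilon),\qquad w_\varepsilon(s,\cdot)\to P_sf .
\]
The coefficients of $\Aop_\varepsilon-\Aop$ are uniformly $O(\varepsilon)$. As the kernel is even, they are $o(\varepsilon)$ wherever $\mu$ and $\sigma$ are differentiable, which is almost everywhere by Rademacher's theorem. Thus $(\Aop_\varepsilon-\Aop)w_\varepsilon\to0$ boundedly and almost everywhere, which proves \eqref{eq:kolmogorov}.

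Now put $\Psi(g)=\int_g^\infty\psi$ and define the bounded functions
\[
u(x)=\E\,\Psi(G(x)),\qquad v(x)=\E\big[(r(x)+G(x)\log\gamma)\,\psi(G(x))\big].
\]
By Fubini's theorem, $\langle\Lop F,\phi\rangle=\int u\dd\lambda-\int\chi v\dd x$. The remaining return $G_t=\int_t^\infty\gamma^{s-t}r(X_s)\dd s$ is Lipschitz in $t$, and for almost every $t$,
\[
\frac{\mathrm{d}}{\mathrm{d}t}\Psi(G_t)=(r(X_t)+G_t\log\gamma)\,\psi(G_t).
\]
Integrating and using the Markov property gives $P_tu-u=\int_0^tP_sv\dd s$. Hence \eqref{eq:kolmogorov} with $f=u$ reads
\[
\int_0^t\!\!\int\chi\,P_sv\dd x\dd s=\int_0^t\!\!\int P_su\dd\lambda\dd s .
\]
Divide by $t$ and let $t\downarrow0$. The left side tends to $\int\chi v\dd x$, by \eqref{eq:kolmogorov} with $f=v$. The right side tends to $\int u\dd\lambda$, since $|P_su-u|\le s\|v\|_\infty$. So $\langle\Lop F,\phi\rangle=0$.
\end{proof}

\begin{thebibliography}{11}

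\bibitem{awm}
J.~Alhosh, H.~Wiltzer and D.~Meger.
Tractable representations for convergent approximation of distributional HJB equations.
arXiv:2503.05563, 2025.

\bibitem{bv}
N.~B\"auerle and A.~Vasileiadis.
Markov decision processes of the third kind: learning distributions by policy gradient descent.
arXiv:2602.06567, 2026.

\bibitem{bdm}
M.~G. Bellemare, W.~Dabney and R.~Munos.
A distributional perspective on reinforcement learning.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem{bdr}
M.~G. Bellemare, W.~Dabney and M.~Rowland.
\emph{Distributional Reinforcement Learning}.
MIT Press, 2023.

\bibitem{bx}
A.~Berger and C.~Xu.
Best finite approximations of Benford's law.
arXiv:1803.10370, 2018.

\bibitem{dabney}
W.~Dabney, M.~Rowland, M.~G. Bellemare and R.~Munos.
Distributional reinforcement learning with quantile regression.
In \emph{AAAI Conference on Artificial Intelligence}, 2018.

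\bibitem{friedman}
A.~Friedman.
\emph{Stochastic Differential Equations and Applications}, volume~1.
Academic Press, 1975.

\bibitem{kr}
C.~Kardaras and S.~Robertson.
Continuous-time perpetuities and time reversal of diffusions.
arXiv:1411.7551, 2014.

\bibitem{vpinn}
E.~Kharazmi, Z.~Zhang and G.~E. Karniadakis.
Variational physics-informed neural networks for solving partial differential equations.
arXiv:1912.00873, 2019.

\bibitem{schwartz}
L.~Schwartz.
\emph{Th\'eorie des distributions}.
Hermann, 1966.

\bibitem{wmb}
H.~Wiltzer, D.~Meger and M.~G. Bellemare.
Distributional Hamilton--Jacobi--Bellman equations for continuous-time reinforcement learning.
In \emph{International Conference on Machine Learning}, 2022. arXiv:2205.12184.

\end{thebibliography}

\end{document}
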